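# Asymptotically Tight Weight Enumerator Bound on the Decoding Threshold of Highly Connected Gallager Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoding thresholds that are proved for Gallager's codes from their weight enumerator lie further from Shannon's limit than those found by the replica method. At large connectivity the gap they leave is twice the true one. We ask whether some other code with the same enumerator really performs so badly. We show that at fixed rate, and to leading order in large connectivity, every linear code that obeys Gallager's bound on the enumerator, with relative distance above a fixed constant, is decodable up to the threshold of Gallager's codes themselves. This holds on the binary symmetric channel and on every other binary-input memoryless symmetric channel except the erasure channel. The constant obtained is optimal.

---

Counting arguments from Information Theory (IT) and the replica method of statistical physics are both used to locate the noise level at which an error-correcting code breaks down. For codes built on sparse graphs they give different answers. The usual explanation is that the IT bounds see only the distances between pairs of codewords, whereas the replica method sees the whole graph. In this Letter we show that at large connectivity the distances already contain the leading-order answer.

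Consider linear codes $\mathcal X$ of length $M\to\infty$ and rate tending to $R$, with $A_w$ codewords of weight $w$. A uniformly chosen codeword is sent, and bit $i$ is flipped with probability $(1-\theta_i)/2$. The reliabilities $\theta_i\in[0,1]$ are independent, identically distributed and known to the receiver. Every binary-input memoryless symmetric channel has this form, and the Binary Symmetric Channel (BSC) of flip rate $p$ has $\theta_i=1-2p$. With natural logarithms, binary entropy $h$ and averages $\langle\cdot\rangle$, put

$$
\phi(t)=\ln2-h\Big(\frac{1-t}2\Big)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)},\qquad \chi=\langle\theta^2\rangle,\qquad \mathcal C=\langle\phi(\theta)\rangle .
$$

The gap to Shannon's limit is $\Lambda=\mathcal C-R\ln 2$, and $P_E$ is the block error rate of maximum likelihood decoding. A bit is *soft* if $\delta\le\theta_i\le1-\delta$, and the channel is *$\delta$-soft* if this has probability at least $\delta$. Every channel other than an erasure channel is $\delta$-soft for some $\delta>0$.

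A Gallager code has $K$ unit elements per row and $C=(1-R)K$ per column of its parity check matrix. For large $K$, almost every such code has rate tending to $R$ and relative distance close to the Gilbert–Varshamov value, and satisfies

$$
\frac1M\ln A_{\omega M}\le h(\omega)-(1-R)\ln\frac2{1+(1-2\omega)^K}+o(1) \tag{1}
$$

uniformly in $\omega$ [1].

The established way to turn an enumerator into a threshold is to bound the mean number of wrong codewords that compete with the transmitted one when the noise is typical [1–3]. On the BSC this gives the typical pairs criterion [2], which to our knowledge no published enumerator bound improves. With the exponent (1), the weight $\omega=2p(1-p)$ alone makes it require

$$
\Lambda>(1-R)\ln(1+\chi^K)\simeq(1-R)\chi^K . \tag{2}
$$

Kabashima, Sazuka, Nakamura and Saad [4] avoided this averaging by evaluating a fractional moment with replicas. For $K=6$, $C=3$ they predicted the threshold $p=0.0990$ in place of the value $0.0915$ of [2], which narrows the gap from about $0.059$ to $0.034$ bits. That calculation, its sequel [5] and the rigorous results on the replica formula [6] all rely on the random graph.

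Is the better threshold a property of the graph, or must every code with this enumerator share it? Our answer is the following.

**Theorem 1.** *Fix $0<R<1$ and $\delta,\varepsilon>0$, and let $K\ge K_0(R,\delta,\varepsilon)$. Consider any sequence of linear codes of rate tending to $R$ and minimum distance at least $\delta M$ that satisfies (1). Then $P_E\to0$ on every $\delta$-soft channel with*

$$
\Lambda\ge\Big(\frac12+\varepsilon\Big)(1-R)\chi^K . \tag{3}
$$

The codes need not have any sparse parity checks. The constant $1/2$ is optimal, because Gallager codes themselves can be decoded only if [1,7]

$$
\Lambda\ge(1-R)\langle\phi(\theta_1\cdots\theta_K)\rangle\ge\tfrac12(1-R)\chi^K . \tag{4}
$$

This is also the leading term of the replica symmetric prediction at large connectivity (cf. [8]). On the erasure channel the middle expression in (4) is $(1-R)\chi^K\ln2$, so that channel has to be excluded. On the BSC, with Shannon's limit at $p_S$ and $\delta$ below the Gilbert–Varshamov distance, the worst threshold among the codes of Theorem 1 is therefore

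$$
p_S-\Big(\frac12+o_K(1)\Big)\frac{(1-R)(1-2p_S)^{2K}}{\ln[(1-p_S)/p_S]} .
$$

The precise form of (1) is not important. Define

$$
\Gamma(y)=\limsup_{M\to\infty}\frac1M\ln\Big[\frac1{|\mathcal X|}\sum_{w\ge1}A_w(1+y)^{M-w}(1-y)^w\Big]. \tag{5}
$$

The usual counting gives $P_E\to0$ for $\Lambda>\max(\Gamma(\chi),0)$. We halve this penalty whenever it is small and falls steeply with $y$.

**Theorem 2.** *For $\delta,\varepsilon>0$ there is $\xi>0$ with the following property. Consider linear codes of rate tending to $R$ and minimum distance at least $\delta M$, used on a $\delta$-soft channel. Suppose that $0<\gamma\le\xi$ and*

$$
\Gamma(y)\le\gamma\quad(0\le y\le\chi+\sqrt\gamma),\qquad \Gamma(y)\le\xi\gamma\quad(0\le y\le\chi-\xi). \tag{6}
$$

*Then $P_E\to0$ if $\Lambda\ge(\frac12+\varepsilon)\gamma$.*

To deduce Theorem 1, write $v=1-2\omega$ and choose $v_1\in(0,1)$ with $v_1\ge1-2\delta$ and $h((1-v_1)/2)\le R\ln2$. The sum in (5) has no terms with $v>v_1$, and those with $v<-v_1$ have non-positive exponent. By (1) and Pinsker's inequality, the others have exponent at most $(1-R)|v|^K-(v-y)^2/2$. This is positive only if $|v-y|\le2v_1^{K/2}$, so

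$$
\Gamma(y)\le(1-R)\big(y+2v_1^{K/2}\big)^K .
$$

Since $\delta^3\le\chi\le1-\delta^2$, condition (6) holds for large $K$ with $\gamma=(1+\varepsilon)(1-R)\chi^K$. Renaming $\varepsilon$ gives Theorem 1.

The idea behind Theorem 2 is that when decoding fails, a replica drawn from the posterior supplies many pairs of codewords at a known distance. Posterior sampling is used in this way to recover the Elias bound in [9]. The usual count is exact only if the received word, given the pair, follows a certain product law. We show that it departs from that law by enough to double the excess of pairs.

A similar factor of two is known for convex functions of Gaussian variables [10], and that work suggested the result. It does not transfer to the BSC, where one flip changes a likelihood by a fixed factor. We therefore alter the channel adaptively on a few bits, using the "less noisy" comparison of channels [11], and reveal a little side information. To exploit the side information we borrow from [12] the combination of data processing with reverse hypercontractivity.

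We now set up the proof. Below, $\varepsilon$ is small, and it suffices to obtain the theorem with $O(\varepsilon)$ in place of $\varepsilon$. Constants $c>0$ and those in $O(\cdot)$ depend only on $\delta$. The symbol $o(\cdot)$ and the words "with high probability" refer to $M\to\infty$.

Map bits to $\pm1$. The output of bit $i$ is a number $T_i$ whose law given $X_i=x$ is $1+xT_i$ times a symmetric *reference* law. For the *plain* output, which is the actual channel, the reference law is that of $\theta_iz$. For soft bits we also use a fictitious *split* output, whose reference law is that of $\theta_i(\sqrt{1-\varepsilon^2}\,z+\varepsilon z')$. Here $z,z'$ are independent fair signs. Both reference laws have second moment $\theta_i^2$.

Suppose that $X$ has a prior $\mu$ on the code and that the bits in $B$ are observed, those in $S\subset B$ being split. Put

$$
L_x=\prod_{i\in B}(1+x_iT_i),\qquad \mathcal Z=\sum_x\mu(x)L_x,\qquad \Delta(\mu,S)=\langle\ln\mathcal Z\rangle . \tag{7}
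$$

Thus $\mathcal Z$ is the partition function at Nishimori's temperature, and $\Delta$ is the relative entropy of the outputs from the reference law.

By the chain rule, the channel of bit $i$ enters $\Delta$ only through a term $\langle\varphi(t_i)\rangle$. Here $t_i$ is the mean of $X_i$ given the other outputs, and $\varphi(t)$ is the reference average of $\phi(tT_i)$. Increasing $\varphi$ pointwise therefore increases $\Delta$. The series for $\phi$ and Jensen's inequality show that

$$
\varphi_{\rm split}(t)-\varphi_{\rm plain}(t)\ \text{ is convex and at least }\ c\,\varepsilon^2t^4 . \tag{8}
$$

Give each bit an independent mark, uniform on $[0,1]$. At *level $a$* the soft bits with marks below $a$ are left unobserved. The resulting channel has parameters $\chi_a\le\chi-ca$ and $\mathcal C_a\le\mathcal C-ca$. Marks and reliabilities are known from the start. All entropies are conditional on them and then averaged.

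An *experiment* at level $a$ divides the observed bits, according to marks and reliabilities, into sets $B_0,\dots,B_J$. Let $\mu_j$ be the posterior before round $j$. In that round we partition the support of $\mu_j$ into cells and assign a set $S\subset B_j$ of soft bits to each cell, using only what has been seen so far. We are told the cell of $X$, and then see the outputs on $B_j$ with $S$ split. Let $\iota_j=-\ln\mu_j(\text{cell})$, and let $\mathcal Z_j,\Delta_j$ be given by (7) for the prior $\mu_j(\cdot\,|\,\text{cell})$. At the end we draw a replica $X'$ from the posterior.

Put $\Pi_j=\prod_{i\in B_j}(1+\theta_i^2X_iX_i')$ and $\Pi=\prod_j\Pi_j$. The *bridge law* of the outputs on $B_j$ has density $L_XL_{X'}/\Pi_j$ with respect to the reference law. It is normalized whichever bits are split. Let $G_j$ be the relative entropy, from the bridge law, of the true law of these outputs given $X$, $X'$ and everything revealed before them.

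If $\mathcal O$ denotes all the observations, the chain rule gives

$$
I(X';\mathcal O)=\sum_j\langle\iota_j+\ln L_{X'}-\Delta_j\rangle,\qquad I(X';\mathcal O|X)=\sum_j\langle G_j+\ln L_{X'}-\ln\Pi_j\rangle ,
$$

with $L_{X'}$ taken over $B_j$. Since $X$ and $X'$ are independent given $\mathcal O$, the difference of these is $I(X;X')$. Hence

$$
\sum_j\langle\Delta_j+G_j-\iota_j\rangle=\Big\langle\ln\frac{\Pi}{|\mathcal X|\,P(X'|X)}\Big\rangle . \tag{9}
$$

Suppose that $P(X'=X)\to0$, and let $0\le\lambda\le1$. Insert a factor $e^{\lambda X\cdot X'}$ in the logarithm and apply Jensen's inequality separately on $X'=X$ and $X'\ne X$. The first event contributes at most $o(M)$. On the second, averaging over marks and reliabilities gives the bracket in (5) at

$$
y=\frac{\chi_a+\tanh\lambda}{1+\chi_a\tanh\lambda}\le\chi_a+\lambda,
$$

multiplied by $(\cosh\lambda+\chi_a\sinh\lambda)^M\le e^{M(\lambda\chi_a+\lambda^2/2)}$. Therefore

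$$
\sum_j\langle\Delta_j+G_j-\iota_j\rangle+\lambda\sum_i\big(\langle X_iX_i'\rangle-\chi_a\big)\le M\Big[\Gamma(y)+\frac{\lambda^2}2\Big]+o(M). \tag{10}
$$

Assume from now on that $P_E$ stays above a positive constant along a subsequence. We must show that $\Lambda\le(\frac12+O(\varepsilon))\gamma$.

First consider the *plain experiment* at level $a$, which has one round, one cell and no split bits. Let $\mathcal D(a)$ be its mean $\Delta$, and set $T_i=0$ on unobserved bits. The posterior entropy is $H(a)=\ln|\mathcal X|-M\mathcal C_a+\mathcal D(a)$, and

$$
-\mathcal D'(a)=\sum_i\langle\phi(\theta_it_i);\,i\text{ soft}\rangle\le\sum_i\langle t_i^2\rangle,\qquad H'(a)\ge c\sum_i\langle1-t_i^2\rangle\ge cMP_E .
$$

For the last step, $\sum_i\langle1-t_i^2\rangle$ is at least twice the mean distance between $X$ and its replica at level 0. These differ with probability at least $P_E$, and then in at least $\delta M$ places.

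By linearity, the logarithm of the posterior probability of $X$ is a function of the independent variables $X_iT_i$. Omitting one of them changes it by $\ln(1+t_iT_i)-\ln(1+X_iT_i)$. This has bounded second moment, because $s\ln^2s$ is bounded on $[0,2]$. By the Efron–Stein inequality the variance of the logarithm is $O(M)$, while its mean is $-H(a)\le-caMP_E$. Hence $P(X'=X)\to0$ for every $a>0$, and (10) applies.

A direct computation gives

$$
\langle X_iX_i'\rangle-\chi_a=\Big\langle\frac{t_i^2(1-T_i^2)^2}{1-t_i^2T_i^2}\Big\rangle\ge c\langle t_i^2\rangle .
$$

Taking $\lambda=\sqrt\gamma$ in (10) thus yields $-\mathcal D'(a)\le O(M\sqrt\gamma)+o(M)$. We integrate this, using $H(0)\ge0$, and also take $\lambda=0$ in (10). For $a>0$ the result is

$$
M\big[\Lambda-O(a\sqrt\gamma)\big]-o(M)\le\mathcal D(a)\le M\,\Gamma(\chi_a)+o(M). \tag{11}
$$

In particular $\Lambda\le\gamma$, which is the classical conclusion.

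The improvement comes from the terms $G_j$. Put $b=\varepsilon^2/4$ and $n=\lceil1/\varepsilon\rceil$. For a set $B$ of soft bits with given reliabilities, let $\Delta^s(\mu)$ be the value of $\Delta$ for plain outputs, each erased independently with probability $s$. Put $\Phi=\Delta^{b^n}-\Delta^b$. If the two erasure patterns are nested, $\Phi$ is a constant minus a conditional entropy. It is therefore convex in $\mu$, and $0\le\Phi(\mu)\le\Delta(\mu,\emptyset)$.

**Lemma.** *Let $(X,T)$ and $(X',T)$ both have the law specified by $\mu$ and $S\subset B$. Let $G$ be the mean relative entropy of $T$ given $(X,X')$ from the bridge law. Then $G\ge c\,\Delta(\mu,S)$. Moreover, there is $\eta=\eta(\delta,\varepsilon)\in(0,1]$ such that, for any $\kappa>0$, the conditions*

*(a) $\Delta(\mu,S\cup\{i\})\le\Delta(\mu,S)+\eta$ for all $i\in B\setminus S$,*

*(b) $(1+\varepsilon)D(P_{T|X\in\mathcal K}\|P_T)\le1-\ln\mu(\mathcal K)$ for all sets $\mathcal K$ with $\mu(\mathcal K)\ge e^{-\kappa}$*

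*imply*

$$
\Phi(\mu)\le(1+O(\varepsilon))\,G+|B|e^{-\kappa}/\eta . \tag{12}
$$

Before proving the Lemma, we build an experiment in which (a) and (b) nearly always hold. Let $a_j=b^{k_0+n(j-1)}$, where $0\le k_0<n$ will be chosen later, and let $a_{J+1}$ be the first of these numbers below $\gamma^{3/4}$. Round 0 is the plain experiment at level $a_1$. For $1\le j\le J$, the set $B_j$ consists of the soft bits with marks in $[a_{j+1},a_j)$.

Call $\iota+\eta|S|$ the *cost* of a cell, and put $\kappa_j=M\gamma\varepsilon^{-j}$. Since $b^{n(J-1)}\ge\gamma^{3/4}$ and $n\ge3$, we have $\kappa_J\le M\gamma^{7/8}/\varepsilon$. Among the finitely many choices for round $j$ in which every cell costs at most $2\kappa_j$, take one that maximizes

$$
\sum_{\text{cells}}\mu_j(\text{cell})\,\big[(1+\varepsilon)\Delta_j-\iota_j-\eta|S|\big]. \tag{13}
$$

Comparison with the trivial choice shows that the maximum is at least $\Delta(\mu_j,\emptyset)\ge0$.

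Call a cell *good* if it costs at most $\kappa_j$. For large $M$, the posterior $\mu$ on a good cell satisfies (a) and (b) with $\kappa=\kappa_j$. Condition (a) holds because splitting one more bit is allowed. For (b) with $\mu(\mathcal K)\le\frac12$, dividing the cell into $\mathcal K$ and its complement is allowed, so $(1+\varepsilon)I(1_{\mathcal K};T)\le h(\mu(\mathcal K))$. Now use $I\ge\mu(\mathcal K)D(P_{T|\mathcal K}\|P_T)$ and $h(s)\le s(1-\ln s)$. If $\mu(\mathcal K)>\frac12$, then (b) holds because $D\le\ln2$.

Draw plain outputs for all bits in advance, and use them wherever a bit is not split. Let $\widetilde{\mathcal Z}_j$ be the partition function of the plain outputs on $B_j$ with prior $\mu_j$. We claim that, if $\xi$ is small,

$$
P(X'=X)\to0,\qquad \ln\widetilde{\mathcal Z}_j\le5\varepsilon\kappa_j\ \text{ with high probability}. \tag{14}
$$

To see this, write $L_x^{(j)}$ for the product of $1+x_iT_i$ over rounds $0,\dots,j$. Then

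$$
\mu_{j+1}(x)\le\frac{L_x^{(j)}}{|\mathcal X|}\prod_{k\le j}\frac{e^{\iota_k}}{\mathcal Z_k} . \tag{15}
$$

Since $\langle1/\mathcal Z_k\rangle\le1$, we have $\ln\mathcal Z_k\ge-o(M)$ with high probability. Each split bit changes $\ln L_X^{(j)}$ by $O(1)$, and $\mathcal C_{a_{j+1}}-R\ln2\le\gamma-cb^n\gamma^{3/4}$. By the law of large numbers, with high probability,

$$
\ln\frac{L_X^{(j)}}{|\mathcal X|}+\sum_{k\le j}\iota_k\le M\Big[\gamma-cb^n\gamma^{3/4}+O\Big(\frac{\gamma^{7/8}}{\varepsilon\eta}\Big)\Big]+o(M).
$$

The bracket is negative for small $\xi$, and the case $j=J$ gives the first claim.

These estimates remain valid if round $j$ is replaced by the trivial choice. Whichever bits are split, the mean of $\sum_{x\ne X}L_x^{(j)}/|\mathcal X|$ is the bracket in (5) at $y=\chi_{a_{j+1}}$. Summing (15) over $x$ and using Markov's inequality gives $\ln\widetilde{\mathcal Z}_j\le M\gamma+\sum_{k<j}\iota_k+o(M)\le5\varepsilon\kappa_j$, which is the second claim.

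We can now dispose of the bad cells. Merge them into one set, of posterior probability $\pi$ and conditional law $\mu_{\rm bad}\le\mu_j/\pi$. Since $\ln\widetilde{\mathcal Z}_j\le M\ln2$ always, (14) gives

$$
\langle\pi\,\Phi(\mu_{\rm bad})\rangle\le\big\langle\ln(\widetilde{\mathcal Z}_j/\pi);\,X\text{ in a bad cell}\big\rangle\le5\varepsilon\kappa_j\langle\pi\rangle+o(M).
$$

Here $\kappa_j\langle\pi\rangle$ is at most the mean cost, which by (13) is at most $2\langle\Delta_j\rangle=O(\langle G_j\rangle)$. Convexity of $\Phi$, with (12) on the good cells, gives

$$
\langle\Phi(\mu_j)\rangle\le(1+O(\varepsilon))\langle G_j\rangle+o(M).
$$

Also, (13) gives $\langle\Delta(\mu_j,\emptyset)\rangle\le\langle\Delta_j-\iota_j\rangle+O(\varepsilon)\langle G_j\rangle$. Together these yield

$$
\langle\Delta(\mu_j,\emptyset)\rangle+(1-O(\varepsilon))\langle\Phi(\mu_j)\rangle\le\langle\Delta_j+G_j-\iota_j\rangle+o(M). \tag{16}
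$$

Both averages on the left are at least what they would be if all earlier rounds were trivial. Indeed, each is a constant minus the conditional entropy of a group $Y$ of plain outputs on $B_j$. Undo the earlier rounds one at a time, starting with the latest, so that the rounds after the one being undone are not adaptive. Given the history and the cell, replace its split outputs by plain ones in turn. If $U$ denotes all the other conditioning data, then

$$
I(Y;T_i|U)=\big\langle\varphi(\langle X_i|U,Y\rangle)-\varphi(\langle X_i|U\rangle)\big\rangle .
$$

By the convexity in (8), the replacement cannot increase this information, so it cannot decrease the conditional entropy of $Y$. Neither can forgetting the cell afterwards. Hence

$$
\langle\Delta(\mu_j,\emptyset)\rangle\ge\mathcal D(a_{j+1})-\mathcal D(a_j),\qquad\langle\Phi(\mu_j)\rangle\ge\mathcal D(a_{j+1}/b)-\mathcal D(ba_j). \tag{17}
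$$

Summed over $j$, the second bound is $\mathcal D(a_{J+1})-\mathcal D(a_1)$, less the increments $\mathcal D(b^{k+1})-\mathcal D(b^k)$ with $k\equiv k_0$ or $k_0-1\pmod n$. By (11), the increments over all $k$ in the relevant range total at most $M\gamma+o(M)$. Some $k_0$, which we fix along a further subsequence, therefore loses at most $2\varepsilon M\gamma+o(M)$. For small $\xi$, (6) and (11) also give $\mathcal D(a_1)\le\varepsilon M\gamma+o(M)$.

Add round 0 to the sum of (16) and apply (10) with $\lambda=0$, as (14) permits. We find

$$
(2-O(\varepsilon))\,\mathcal D(a_{J+1})\le(1+O(\varepsilon))M\gamma+o(M).
$$

Since $a_{J+1}<\gamma^{3/4}$, the lower bound in (11) gives $\Lambda\le(\frac12+O(\varepsilon))\gamma$ for small $\xi$. This proves Theorem 2, given the Lemma.

We turn to the Lemma. Put $g_i=X_i'-T_i$, so that $|g_i|\le2$. For $X_i'=\pm1$ and $|m|<1$,

$$
\frac{1+X_i'm'}{1+X_i'm}=1+\frac{(m'-m)(X_i'-m)}{1-m^2}. \tag{18}
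$$

The bridge law of $T_i$ is its true law given $X_i$, multiplied by (18) with $m'=T_i$ and $m=\langle T_i|X_i\rangle$. Expand $G$ by the chain rule and average each term over $X'$ given $X$ and $T_{<i}$. Joint convexity of relative entropy and Pinsker's inequality give

$$
G\ge c\sum_i\big\langle\langle g_i|X,T_{<i}\rangle^2\big\rangle\ge c\sum_i(1-\theta_i^2)^2\big\langle\langle X_i|T_{<i}\rangle^2\big\rangle\ge c\,\Delta(\mu,S).
$$

This is the first assertion.

For (12) we degrade the outputs in two ways over a time $0\le\tau\le1$. Both act independently on different bits, and independently of $X'$ given $X$ and $T$.

The first process, $V_\tau$, adds noise. It flips the sign of a plain bit at rate $\varepsilon$. On a split bit it flips $z$ at rate $\varepsilon^5$ and $z'$ at rate $\nu$, where $e^{-2\nu}=\varepsilon/4$.

The second process, $\widehat V_\tau$, is the same on split bits, but on plain bits it removes noise. Regard the received sign as the end point of a process that starts at $X_i$ and flips at rate $\varepsilon'$. Then $\widehat V_\tau$ is the state of that process a time $\tau$ before the end.

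Given $X_i$, the squared correlations of a plain output with its two degraded versions are, respectively,

$$
1-\frac{1-e^{-4\varepsilon\tau}}{1-\theta_i^2e^{-4\varepsilon\tau}}\qquad\text{and}\qquad1-\frac{1-e^{-4\varepsilon'\tau}}{1-\theta_i^2}.
$$

Choose $\varepsilon'=\varepsilon(1-O(\varepsilon))$ so that the second is always at least the first. For a fixed bit $i$, define

$$
\bar g=\langle g_i|V_\tau\rangle,\qquad\tilde g=\langle g_i|X,V_\tau\rangle,\qquad\hat g=\langle g_i|X,\widehat V_\tau\rangle,\qquad N_\tau(X)=\langle\hat g^2|X\rangle .
$$

Given $X$ the outputs are independent, and each plain output takes only two values. Expand $\langle g_i|X,T\rangle$ in products of centred plain outputs, with coefficients that depend on the split outputs. Under either process the terms remain orthogonal, and each plain factor multiplies the squared norm by its squared correlation. Hence

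$$
\langle\tilde g^2|X\rangle\le N_\tau(X),\qquad\langle\bar g^2\rangle\le\langle N_\tau\rangle . \tag{19}
$$

When two laws evolve under the same jump process, their relative entropy decreases at rate $\langle\sum\ell(r_1,r_2)\rangle$. Here the sum runs over jumps, $r_1,r_2$ are the rates of the two time-reversed processes, and $\ell(r_1,r_2)=r_1\ln(r_1/r_2)-r_1+r_2$.

Apply this first to $V_\tau$. Let $r$ be the rate of a flip on bit $i$, and let $m,m'$ be the reference means of $T_i$ given the present and the flipped state. Let $t_i$ be computed from $V_\tau$, and put $u=t_i/(1+t_im)$. Then $\Delta$ decreases at rate $\sum_id_i$, where

$$
d_i(\tau)=\Big\langle\sum r\,\ell\big(1+(m'-m)u,\,1\big)\Big\rangle . \tag{20}
$$

Bayes' rule also gives $\bar g=(1-s)u$, where $s$ is the reference mean of $T_i^2$ given the present state.

Next apply it to $\widehat V_\tau$, comparing the true law given $X,X'$ with the bridge law. Let $\hat r,\hat m,\hat m'$ be the reversed rate and the means of $T_i$ when only $X$ and the state are given. The reversed bridge rate is $\hat r$ times (18) at $\hat m,\hat m'$. Averaging over $X'$ given $X,\widehat V_\tau$ turns the true reversed rate into $\hat r$. By joint convexity of $\ell$, we have $G\ge\sum_i\int_0^1e_i\,d\tau$, where

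$$
e_i(\tau)=\Big\langle\sum\hat r\,\ell\Big(1,\,1+\frac{(\hat m'-\hat m)\,\hat g}{1-\hat m^2}\Big)\Big\rangle . \tag{21}
$$

At $\tau=1$ every bit has $|m|\le(1-b)\theta_i$, so its function $\varphi(t)$ is at most $(1-b)\phi(\theta_it)$. By continuity of $\varphi(t)/t^2$, there is $\tau_1(\delta,\varepsilon)>0$ at which it is at least $(1-b^n)\phi(\theta_it)$. Thus $\Phi\le\sum_i\int_{\tau_1}^1d_i\,d\tau$. It remains to prove, for $\tau_1\le\tau\le1$, that

$$
d_i(\tau)\le(1+O(\varepsilon))\,e_i(\tau)+O(\varepsilon)\,e_i(\tau/2)+e^{-\kappa}/\eta . \tag{22}
$$

Consider first a split bit. For a flip of $z'$, the quantity $|m'-m|=2\theta_i\varepsilon e^{-2\nu\tau}$ is non-random and lies between $c\varepsilon^2$ and $2\varepsilon$. Flips of $z$ therefore contribute only a fraction $O(\varepsilon)$ of (20), and we drop them from (21).

We have $\hat m=m+X_i\sigma^2/(1+X_im)$, where the reference conditional variance $\sigma^2=O(\varepsilon^2)$ of $T_i$ does not depend on the state. So, up to factors $1+O(\varepsilon)$, we have $\hat r=r$ and $\hat m'-\hat m=m'-m$, and both $1-\hat m^2$ and $1-s$ equal $1-\theta_i^2$. Expanding $\ell$ to second order shows that $d_i$ and $e_i$ are, up to such factors, the same multiple of $\langle\bar g^2\rangle$ and of $\langle N_\tau\rangle$. Now (19) gives (22).

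For a plain bit the jumps are not small, and we need two known inequalities. Let $(U_k,U_k')$ be independent pairs of finitely valued variables, with all pair probabilities at least $c_0>0$. Then there is $q\in(2,3]$, depending only on $c_0$, such that every function $f$ and event $\mathcal E$ of $U'$ satisfy

$$
\big\langle|\langle f|U\rangle|^q\big\rangle\le\langle f^2\rangle^{q/2},\qquad\langle\ln P(\mathcal E|U)\rangle\ge c_0^{-1}\ln P(\mathcal E). \tag{23}
$$

These are hypercontractivity [13] and reverse hypercontractivity [14] for the operator that resamples each coordinate with probability $c_0$. The conditional mean in (23) is that operator followed by a Markov kernel, so both carry over by Jensen's inequality. We use them given $X$, for the pairs of times $(\tau,\tau/2)$ and $(0,\tau/2)$. Then $c_0$ and $q$ depend only on $\delta$ and $\varepsilon$.

Put $\alpha=2\varepsilon\theta_i^2/(1-\theta_i^2)^2$ and $N=\langle N_{\tau/2}\rangle$. Averaging (20) over the sign of bit $i$ gives

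$$
d_i=2\varepsilon\langle t_im\operatorname{artanh}(t_im)\rangle\le2\varepsilon\theta_i^2\langle u^2\rangle=\alpha\langle\bar g^2\rangle . \tag{24}
$$

In (21) the second argument of $\ell$ is an average of (18), so it is bounded away from $0$ and $\infty$. The quantity being averaged is therefore at least $c\alpha\hat g^2$, and also at least $\alpha[(1-O(\varepsilon))\hat g^2-O(|\hat g|^q)]$. The first of these bounds gives $\alpha N=O(e_i(\tau/2))$.

Call $X$ *light* if $N_{\tau/2}(X)\le\zeta^2$, where $\zeta^{q-2}=\varepsilon$. The second bound and (23) give

$$
e_i(\tau)/\alpha\ge(1-O(\varepsilon))\langle N_\tau;\text{light}\rangle-O(\varepsilon)N .
$$

Put $\beta=\varepsilon\zeta$ and $w=\bar g\,1\{|\bar g|\le\beta\}$. We have $\tilde g^2\ge2\tilde gw-w^2$ and $\langle\tilde gw\rangle=\langle w^2\rangle$. When $X$ is not light, $\langle|\tilde g|\,|X\rangle\le N_{\tau/2}^{1/2}\le N_{\tau/2}/\zeta$. Hence by (19), $\langle N_\tau;\text{light}\rangle\ge\langle w^2\rangle-2\varepsilon N$, and so

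$$
\alpha\langle w^2\rangle\le(1+O(\varepsilon))\,e_i(\tau)+O(\varepsilon)\,e_i(\tau/2). \tag{25}
$$

Finally, conditions (a) and (b) control the values $|\bar g|>\beta$. Let $\mathcal E$ be the event $|\langle g_i|V_{\tau/2}\rangle|>\beta/2$. By (19), $P(\mathcal E)\le4N/\beta^2$. At time 0 we have $|\bar g|=O(|t_i|)$, and (a) with (8) gives $\langle t_i^4\rangle=O(\eta/\varepsilon^2)$. Hence also

$$
P(\mathcal E)=O\big(\sqrt\eta/(\varepsilon\beta^2)\big).
$$

If $|\bar g|>\beta$ at time $\tau$, then $P(\mathcal E|V_\tau)\ge\beta/4$. For $\rho>0$ put $\mathcal K=\{x:P(\mathcal E|X=x)>\rho\}$. Markov's and Jensen's inequalities and the first part of (23) give

$$
P(|\bar g|>\beta)\le\Big(\frac4\beta\Big)^q\big\langle P(\mathcal E|X)^{q/2}\big\rangle\le\Big(\frac4\beta\Big)^q\big[\rho^{q/2-1}P(\mathcal E)+\mu(\mathcal K)\big].
$$

The function $P(\mathcal E|T)$ does not depend on $X$. The variational formula for relative entropy and the second part of (23) give

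$$
D(P_{T|\mathcal K}\|P_T)\ge\langle\ln P(\mathcal E|T)\,|\,\mathcal K\rangle-\ln P(\mathcal E)\ge\ln\frac{\rho^{1/c_0}}{P(\mathcal E)} .
$$

By (b), it follows that

$$
\mu(\mathcal K)\le e^{-\kappa}+e\,\big[\rho^{-1/c_0}P(\mathcal E)\big]^{1+\varepsilon}.
$$

Choose first $\rho$ and then $\eta$ sufficiently small in terms of $\delta$ and $\varepsilon$. The two bounds on $P(\mathcal E)$ then give

$$
\alpha\langle\bar g^2-w^2\rangle\le4\alpha P(|\bar g|>\beta)\le\varepsilon\alpha N+e^{-\kappa}/\eta .
$$

With (24) and (25) this proves (22), and hence the Lemma and both theorems.

In summary, at large connectivity the weight enumerator of Gallager's codes, together with a fixed lower bound on the relative distance, guarantees their true decoding threshold to leading order. This holds for all linear codes, on every symmetric channel but the erasure channel. In this regime the factor of two between the IT and replica estimates of the gap is lost in the counting argument, and the graph is not needed to recover it.

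The connectivity $K_0$ required by the proof is very large, so the result says nothing about $K=6$, $C=3$. The worst threshold compatible with a given enumerator at small connectivity, and the corresponding reliability exponent, are not determined here.
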